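# HOW UNEQUAL MAY THE NOISE BE? SHARP LIMITS ON GENERATING MAXIMUM LIKELIHOOD ESTIMATES OF A SIGNAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers maximum likelihood estimation of an unstructured $p\times p$ covariance $\Sigma$ from $N$ independent observations $x_i\sim N(0,\Sigma+P_i)$, where the $P_i$ are known and lie between $P/\kappa$ and $P$ for some positive definite $P$. For $\kappa\le2$ the problem is a convex program in suitable coordinates, and the likelihood has exactly one stationary point. For every $\kappa>2$ the problem is NP-hard. We find the exact worst-case loss in log-likelihood at a stationary point. Assuming P $\ne$ NP, we also find, up to an absolute constant, the smallest loss that a polynomial-time algorithm supplied with $P$ can guarantee. It is of order $Np(\kappa-2)^3$ just above the threshold and $Np\log\kappa$ for large $\kappa$. The lower bounds concern worst-case data.

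## 1. INTRODUCTION

Spall [1987] proposed a stochastic approximation (SA) algorithm that seeks a root of the score equation using two likelihood evaluations per iteration. The root is taken to be the maximum likelihood estimate (MLE). The algorithm was demonstrated on a signal-plus-noise model that arises in Kalman filtering (Shumway, Olsen, and Levy [1981]). Up to a constant, the log-likelihood is

$$L(\Sigma)=-\frac12\sum_{i=1}^N\left[\log\det(\Sigma+P_i)+x_i^T(\Sigma+P_i)^{-1}x_i\right],\qquad \Sigma\succeq0. \tag{1.1}$$

If the $P_i$ coincide, one eigendecomposition gives the maximizer. Iteration is needed only because they differ. Our goal is to determine how much they may differ before root finding, or any polynomial-time improvement of it, stops delivering the MLE.

Call the noise *$\kappa$-comparable* if $\kappa^{-1}P\preceq P_i\preceq P$ for all $i$ and some $P\succ0$. This condition weakens as $\kappa$ grows, so we take $\kappa\ge2$ throughout. Put $L^*=\max L$ and

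$$u=\log(\kappa-1),\qquad \Gamma(\kappa)=\sinh u-u,\qquad g(\kappa)=\frac u2-\tanh\frac u2 .$$

Both functions vanish at $\kappa=2$. For $\kappa$-comparable noise we prove the following.

1. Every stationary point of $L$ has value at least $L^*-Np\,\Gamma(\kappa)$. For no $p$ can $\Gamma(\kappa)$ be reduced.
2. Given $P$, a convex program comes within $Np\,g(\kappa)+\epsilon$ of $L^*$ in polynomial time.
3. For each fixed rational $\kappa>2$, with $N$ and $p$ part of the input, it is NP-hard to come within $c\,Np\,g(\kappa)$ of $L^*$. Here $c>0$ is an absolute constant.

As $\kappa\downarrow2$, $\Gamma\sim(\kappa-2)^3/6$ and $g\sim(\kappa-2)^3/24$. As $\kappa\to\infty$, $\Gamma\sim\kappa/2$ and $g\sim\frac12\log\kappa$. Near the threshold, therefore, the guarantee of an arbitrary stationary point can be improved only by a constant factor unless P = NP. For large $\kappa$ it can be improved from linear to logarithmic order, and no further.

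Variance component likelihoods are known to have several modes for some data (Welham and Thompson [2009]; Gross, Drton, and Petrović [2012]). Local iterations for (1.1) and related models are given by Bovy, Hogg, and Roweis [2011] and Hong et al. [2021]. The closest positive result is that of Zwiernik, Uhler, and Richards [2017], for identically distributed data and linear covariance models. They use the concavity of the likelihood below twice the sample covariance, and show that this region contains the MLE with high probability in large samples. The factor of two found here restricts only the known $P_i$ and applies to all data. I know of no earlier published threshold or approximation bound of this kind for (1.1).

Section 2 isolates the nonconvex part of the problem. Section 3 proves results 1 and 2, and Section 4 proves result 3. Section 5 discusses the scope of the results.

## 2. OVERVIEW OF THE LIKELIHOOD

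Subsection 2.1 introduces the coordinates used in all the proofs. Subsection 2.2 gives a decomposition of the likelihood in these coordinates.

### 2.1 The Coordinates and the Stationarity Condition

A linear transformation of the data changes $L$ only by a constant, so assume $P=I$. Define

$$d=1-\frac1\kappa,\qquad \tau=2d-1=\tanh\frac u2,\qquad D_i=I-P_i,$$

$$Z=(\Sigma+I)^{-1},\qquad T=2dZ-I .$$

Then $0\preceq D_i\preceq dI$. The constraint $\Sigma\succeq0$ becomes $0\prec Z\preceq I$, or equivalently $-I\prec T\preceq\tau I$. In terms of $\tau$,

$$g=\operatorname{artanh}\tau-\tau,\qquad \Gamma=\frac{2\tau}{1-\tau^2}-2\operatorname{artanh}\tau ,$$

and comparing power series gives $g\le\Gamma$. We will minimize

$$F(Z)=-\frac2NL=\frac1N\sum_i\left[\log\det(Z^{-1}-D_i)+x_i^T(Z^{-1}-D_i)^{-1}x_i\right]. \tag{2.1}$$

A minimizer exists because $L\to-\infty$ as $\|\Sigma\|\to\infty$.

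Let $s=\partial L/\partial\Sigma$ be the score. We call $\Sigma\succeq0$ *stationary* if $\operatorname{tr}[s(\Sigma)(\Sigma'-\Sigma)]\le0$ for all $\Sigma'\succeq0$. This includes all feasible roots of the score equation and all local maximizers. A feasible line segment in $Z$ is a smooth feasible curve in $\Sigma$. Hence, at a stationary point, the derivative of $F$ toward every feasible $Z$ is nonnegative.

### 2.2 The Nonconvex Part

Let $h(t)=-2\operatorname{artanh}t$. This function is strictly convex on $(-1,0]$ and concave on $[0,1)$. Scalar functions are applied to symmetric matrices through their eigenvalues.

**Lemma 1.** The function $F(Z)-\operatorname{tr}h(T)$ is convex on $0\prec Z\preceq I$.

*Proof.* We have $\operatorname{tr}h(T)=\log\det(I-dZ)-\log\det Z-p\log d$. It is therefore enough to show that

$$\log\det(I-DZ)-\log\det(I-dZ)\qquad\text{and}\qquad x^T(Z^{-1}-D)^{-1}x$$

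are convex in $Z$ whenever $0\preceq D\preceq dI$. By continuity, assume $D\succ0$. Put $M=(D^{-1}-Z)^{-1}$ and $M'=(d^{-1}I-Z)^{-1}$, so that $0\prec M\preceq M'$.

In a symmetric direction $A$, the first function has second derivative

$$\operatorname{tr}(M'AM'A)-\operatorname{tr}(MAMA)=\operatorname{tr}[(M'-M)A(M'+M)A]\ge0 .$$

For the second, use $(Z^{-1}-D)^{-1}=D^{-1}MD^{-1}-D^{-1}$. With $y=D^{-1}x$, the second derivative is $2y^TMAMAMy\ge0$. *Q.E.D.*

*Note.* Passing to an inverse covariance is standard for identically distributed data (Boyd and Vandenberghe [2004], Section 7.1). The convexity of an ordered difference of log-determinants is familiar from degraded Gaussian wiretap channels (see Oggier and Hassibi [2011]).

## 3. THE LOSS IN LOG-LIKELIHOOD

### 3.1 Introduction

This section bounds the loss at a stationary point and the loss of a convex approximation. We use the identity behind Klein's inequality. If $T$ and $T_0$ have orthonormal eigenpairs $(t_a,v_a)$ and $(t^0_b,v^0_b)$, then

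$$\operatorname{tr}[h(T)-h(T_0)-h'(T_0)(T-T_0)]=\sum_{a,b}(v_a^Tv^0_b)^2\,B(t_a,t^0_b), \tag{3.1}$$

where $B(t,t_0)=h(t)-h(t_0)-h'(t_0)(t-t_0)$. The coefficients on the right sum to $p$.

### 3.2 Theorems and Corollaries

**Theorem 1.** Let $p\ge1$.

(a) For $\kappa$-comparable noise and any data, every stationary $\Sigma$ satisfies $L^*-L(\Sigma)\le Np\,\Gamma(\kappa)$. If $\kappa=2$, there is exactly one stationary point.

(b) For every $\kappa>2$ and $\epsilon>0$, there are $N$, $\kappa$-comparable noise, and data for which $\Sigma=0$ is a strict local maximizer with $L^*-L(0)\ge Np(\Gamma(\kappa)-\epsilon)$.

(c) For the same $\kappa$ and $\epsilon$, there is also such an instance in which the score equation has a root $\Sigma\succ0$ with negative definite Hessian and $L^*-L(\Sigma)\ge Np(g(\kappa)-\epsilon)$.

*Proof.* (a) Let $Z_0$ be stationary. By Lemma 1 and stationarity, $F(Z)-F(Z_0)$ is at least the quantity in (3.1). If $\tau=0$, then $B(t,t_0)>0$ for all feasible $t\ne t_0$. In that case $F(Z)>F(Z_0)$ for all $Z\neq Z_0$, which proves uniqueness.

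For general $\tau$ it suffices to show $B\ge-2\Gamma$ on $(-1,\tau]^2$. The derivative $\partial B/\partial t$ has the sign of $t_0^2-t^2$. Hence the minimum over $t$ occurs at $t=-|t_0|$ or at $t=\tau$.

In the first case, $B=0$ if $t_0\le0$. If $t_0>0$, then

$$B(-t_0,t_0)=4\operatorname{artanh}t_0-\frac{4t_0}{1-t_0^2}\ge-2\Gamma ,$$

since this expression decreases in $t_0$. In the second case, $\partial B(\tau,t_0)/\partial t_0=-h''(t_0)(\tau-t_0)$ has the sign of $t_0$ for $t_0<\tau$. Thus $B(\tau,t_0)\ge B(\tau,0)=-2g\ge-2\Gamma$.

(b) For $i\le p$, take $P_i=I$ and let $x_i$ be $b$ times the $i$th coordinate vector. For $p<i\le N$, take $P_i=I/\kappa$ and $x_i=0$. Up to a constant, $F=\operatorname{tr}\phi(T)$, where

$$\phi(t)=h(t)+\sigma t-\frac pN\log(1-t),\qquad \sigma=\frac{b^2}{2dN}.$$

We may fix any $\sigma>0$ and let $N\to\infty$. If $\sigma<2/(1-\tau^2)$, then $\phi'(\tau)<0$ for large $N$. So $T=\tau I$, which is $\Sigma=0$, is a strict local minimizer of $F$. Comparing it with $T=-\tau I$ gives

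$$\frac{L^*-L(0)}{Np}\ge\frac{\phi(\tau)-\phi(-\tau)}2\longrightarrow\sigma\tau-2\operatorname{artanh}\tau .$$

The limit tends to $\Gamma$ as $\sigma\uparrow2/(1-\tau^2)$.

(c) Use the same data with $\sigma>2$. The function $h(t)+\sigma t$ has a nondegenerate local minimum at $-\sqrt{1-2/\sigma}$. For large $N$, $\phi$ has one at a nearby point $t_0$. At $T=t_0I$ the gradient of $\operatorname{tr}\phi(T)$ vanishes, and its Hessian is $A\mapsto\phi''(t_0)\operatorname{tr}A^2$. Letting $N\to\infty$ and then $\sigma\downarrow2$ gives $[\phi(t_0)-\phi(\tau)]/2\to g$. *Q.E.D.*

**Corollary 1-1.** If $0\prec P_i\preceq P$ for all $i$, the score equation has at most one root with $\Sigma\succeq P$.

*Proof.* Apply Theorem 1(a) to the signal covariance $\Sigma-P$ and the noise covariances $P+P_i$, which are 2-comparable. *Q.E.D.*

The next theorem improves on the guarantee in Theorem 1(a) for every $\kappa>2$.

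**Theorem 2.** Suppose rational $x_i,P_i,P,\kappa$ are given, with $P\succ0$ and $\kappa^{-1}P\preceq P_i\preceq P$. For $0<\epsilon<1$, one can compute $\hat\Sigma\succeq0$ satisfying

$$L(\hat\Sigma)\ge L^*-Np\,g(\kappa)-\epsilon$$

in time polynomial in the input length and $\log(1/\epsilon)$.

*Proof.* Let $\bar h(t)=h(t)$ for $t\le0$ and $\bar h(t)=-2t$ for $t>0$. Then $\bar h$ is convex, and $0\le\bar h-h\le2g$ on $(-1,\tau]$. The trace of a convex function is convex, so Lemma 1 shows that

$$\bar F=F-\operatorname{tr}h(T)+\operatorname{tr}\bar h(T)$$

is convex. Since $F\le\bar F\le F+2pg$, it suffices to minimize $\bar F$ to accuracy $2\epsilon/N$.

We have $\bar F\ge-p\log\kappa$ everywhere and $\bar F(I)\le\kappa\max_i\|x_i\|^2+2pg$. By convexity, replacing $Z$ by $(1-\zeta)Z+\zeta I$ raises $\bar F$ by at most $\zeta(\bar F(I)+p\log\kappa)$. At a cost of $\epsilon/N$, we may therefore restrict to $\zeta I\preceq Z\preceq I$, with $\log(1/\zeta)$ polynomially bounded.

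On this set, $\bar F$ has a Lipschitz constant of polynomial bit length and can be evaluated to any precision in polynomial time. The ellipsoid method (Grötschel, Lovász, and Schrijver [1988], Chapter 4) now applies. It can be run in the linearly equivalent variable $(\Sigma+P)^{-1}$, where the constraints have rational coefficients. *Q.E.D.*

*Note.* If $P$ is diagonal, the proofs in this section also apply with $\Sigma$ restricted to be diagonal, because $Z$ still ranges over a convex set. The experiments in Spall [1987] use diagonal $\Sigma$.

## 4. THE COMPUTATIONAL LOWER BOUND

### 4.1 Introduction

We now show that Theorem 2 has the right order for every $\kappa>2$.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for every fixed rational $\kappa>2$. Given $N$, $p$, and rational data with $\kappa^{-1}I\preceq P_i\preceq I$, it is NP-hard to estimate $L^*$ to within $c\,Np\,g(\kappa)$. Consequently it is NP-hard to find $\Sigma\succeq0$ with $L(\Sigma)\ge L^*-c\,Np\,g(\kappa)$.

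We use the following result (Berman and Karpinski [1999]; see also Alimonti and Kann [2000]). There is an $\epsilon_0\in(0,1)$ such that, for graphs with $n$ vertices and maximum degree at most three, it is NP-hard to estimate the maximum cut size $\mu$ to within $\epsilon_0n$.

Fix a rational $\epsilon\in(0,\epsilon_0/12]$. Take such a graph, with $m$ edges, and put $p=2n$. Below, "projection" means orthogonal projection, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

Subsection 4.2 encodes $\mu$ in a minimization over projections. Subsections 4.3 and 4.4 transfer this to the likelihood for $\kappa$ near 2 and for large $\kappa$, respectively. Both transfers use the next lemma.

**Lemma 2.** Let $S\succ0$ and $0\preceq D_j\preceq dI$ be rational. Let $\pi_j\ge0$ be weights with sum one and a polynomially bounded common denominator. In polynomial time one can construct rational data with $\kappa^{-1}I\preceq P_i\preceq I$ such that $|F-\Phi|\le1$ everywhere, where

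$$\Phi(Z)=-\log\det Z+\sum_j\pi_j\log\det(I-D_jZ)+\operatorname{tr}(SZ). \tag{4.1}$$

*Proof.* Write $S=\sum_{i=1}^ry_iy_i^T$ with rational $y_i$ and polynomially bounded $r$. To do so, use symmetric Gaussian elimination and write each pivot $a/b$ as $ab/b^2$. Then expand $ab$ in binary, noting that a power of two is a sum of at most two squares.

Choose a perfect square $N\ge rp\kappa$ divisible by the common denominator. For each $j$, take $N\pi_j$ zero observations with noise covariance $I-D_j$. Replace $r$ of these observations by the vectors $\sqrt N\,y_i$, with noise covariance $I$.

The new observations contribute exactly $\operatorname{tr}(SZ)$ to the quadratic part of (2.1). Since $-p\log\kappa\le\log\det(I-D_jZ)\le0$, the replacements change the remaining part by at most $rp\log\kappa/N\le1$. *Q.E.D.*

### 4.2 A Problem about Projections

Split $R^p$ into $n$ two-dimensional blocks, one for each vertex. Choose rational unit vectors $\xi_+,\xi_-\in R^2$ and a positive integer $w$. We define twelve rational projections $Q_j$ with weights $w_j$.

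- $Q_1$ and $Q_2$ are block diagonal, with every block equal to $\xi_+\xi_+^T$ and $\xi_-\xi_-^T$, respectively. Both have weight $w$.
- Partition the edges greedily into five matchings. Orient each matching arbitrarily, and also in reverse. To an arc $(v,v')$ assign the unit vector with $\xi_+/\sqrt2$ in block $v$ and $\xi_-/\sqrt2$ in block $v'$. Each of the ten oriented matchings gives the projection onto the span of its vectors, with weight one.

For a symmetric matrix $G$, and a function $\psi$ with $\psi(0)=0$ and $\psi(1)=1$, put

$$K_\psi(X)=\operatorname{tr}(GX)-\sum_{j=1}^{12}w_j\operatorname{tr}\psi(Q_jXQ_j).$$

We write $K_k$ when $\psi(a)=a^k$, and $K_k^*$ for its minimum over block diagonal projections.

Let $\Pi$ be a block diagonal projection with blocks $\Pi_v$, and set $a_v^\pm=\xi_\pm^T\Pi_v\xi_\pm$. The vectors spanning any one $Q_j$ occupy disjoint blocks. Hence

$$K_\psi(\Pi)=\operatorname{tr}(G\Pi)-w\sum_v\left[\psi(a_v^+)+\psi(a_v^-)\right]-\sum_{(v,v')}\psi\!\left(\frac{a_v^++a_{v'}^-}2\right), \tag{4.2}$$

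where the last sum runs over all $2m$ arcs.

**Lemma 3.** Each of the following can be arranged with $G$ rational, and with $\xi_\pm$, $w$, $k$, and a bound on $\|G\|$ depending only on $\epsilon$.

(a) $k=2$ and $\left|K_2^*-\left(\frac m2-\frac{wn}8-\frac38\mu\right)\right|\le\epsilon n$.

(b) $k\ge2$, $G\succeq0$, and $K_k^*\ge-\mu-\epsilon n$. Moreover, some block diagonal projection has $K_\psi(\Pi)\le-\mu$ for every $\psi$ as above that is nonnegative on $[0,1]$.

*Proof.* (a) Let $\xi_\pm$ be the two coordinate vectors. Let $G=\sum_jw_jQ_j-\frac w2C$, where $C$ swaps the two coordinates in every block. Write

$$2\Pi_v-I=\begin{pmatrix}\alpha_v&\gamma_v\\ \gamma_v&\alpha'_v\end{pmatrix}.$$

This matrix squares to $I$. Thus $\alpha_v^2=\alpha_v'^2=1-\gamma_v^2$ and $\gamma_v(\alpha_v+\alpha'_v)=0$. Put $e_v=|\gamma_v-\frac12|$. Using $4(a-a^2)=1-(2a-1)^2$ in (4.2) gives

$$4K_2(\Pi)=2m-\frac{wn}2+2w\sum_ve_v^2-\sum_{(v,v')}\left(\frac{\alpha_v+\alpha'_{v'}}2\right)^2. \tag{4.3}$$

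Suppose every block has $\gamma_v=\frac12$ and $\alpha_v=-\alpha'_v=\pm\sqrt3/2$. Then the last sum is $\frac32$ times the size of the cut defined by the signs.

Any block can be brought to this form by moving $\alpha_v$ and $\alpha'_v$ by at most $4e_v$ each. If $\gamma_v=0$, this holds because $4e_v=2$. Otherwise $\alpha'_v=-\alpha_v$, and $|\sqrt{1-\gamma_v^2}-\sqrt3/2|\le\sqrt3\,e_v$.

A vertex belongs to at most six arcs, and each arc term is 1-Lipschitz in each argument. So these moves change the last sum in (4.3) by at most $24\sum_ve_v$. Since $2we^2-24e\ge-72/w$, the claim holds for $w\ge18/\epsilon$.

(b) Let $\xi_\pm=(4/5,\pm3/5)^T$ and $w=9$. Let $G$ be block diagonal with blocks $\operatorname{diag}(0,25)$.

For the second claim, set $\Pi_v=\xi_\pm\xi_\pm^T$ according to a maximum cut. Each vertex contributes 9 to $\operatorname{tr}(G\Pi)$, and this is cancelled by a term $9\psi(1)$. Each cut edge supplies an arc term $\psi(1)$. Hence $K_\psi(\Pi)\le-\mu$.

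For the first claim, take $0<\delta\le1/4$. Say that $v$ *covers* the sign $\pm$ if $a_v^\pm\ge1-\delta$. In (4.2), replace each $\psi(a_v^\pm)$ by the indicator that $v$ covers that sign. Replace each arc term by the indicator that $v$ covers $+$ and $v'$ covers $-$. The terms have total weight at most $21n$, so this raises $K_k$ by at most $21n(1-\delta/2)^k$. In the resulting expression:

- A block of rank two contributes $25-18=7$, which pays for all arcs at its vertex.
- A block covering neither sign contributes at least zero.
- A block of rank one cannot cover both signs, since $a_v^++a_v^-\le32/25$. If it covers one, then $\|\Pi_v-\xi_\pm\xi_\pm^T\|\le\sqrt\delta$, so it contributes at least $-25\sqrt\delta$.

The arcs not yet paid for run from vertices covering only $+$ to vertices covering only $-$. There are at most $\mu$ of them. Therefore

$$K_k^*\ge-\mu-25\sqrt\delta\,n-21n(1-\delta/2)^k .$$

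Choose $\delta$ small and then $k$ large. *Q.E.D.*

We next remove the restriction to block diagonal matrices. Label the vertices by distinct nonzero vectors of a binary vector space with at most $2n$ elements. Pick a uniformly random linear functional on this space, and let $R$ project onto the blocks where it equals one. Blocks are then selected with probability $\frac12$, pairwise independently.

Let $\Lambda$ be an upper bound on $\|G\|+k\sum_jw_j$ that does not depend on the graph. Fix a positive rational $\lambda\le\epsilon/(4\Lambda^2)$, and define

$$J_\psi(X)=\tfrac12\left[\tfrac12\operatorname{tr}X-E\operatorname{tr}\psi(RXR)+\lambda K_\psi(X)\right]=\operatorname{tr}(HX)-\sum_j\pi_j\operatorname{tr}\psi(U_jXU_j). \tag{4.4}$$

Here $H=I/4+\lambda G/2$, so $\|H\|\le1$. The $U_j$ list the values of $R$, the $Q_j$, and the zero projection. The last is weighted so that $\sum_j\pi_j=1$. The weights have a common denominator of size $O(n)$. We write $J_k$ when $\psi(a)=a^k$.

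**Lemma 4.** On block diagonal projections, $J_\psi=\lambda K_\psi/2$. For $k\ge2$, the minimum $J_k^*$ of $J_k$ over all projections satisfies

$$K_k^*-\epsilon n\le\frac2\lambda J_k^*\le K_k^* .$$

*Proof.* If $\Pi$ is block diagonal, then $R\Pi R$ is a projection with expected trace $\frac12\operatorname{tr}\Pi$. This proves the first claim and the upper bound.

Write a general projection as $\Pi=\Pi_{\rm d}+\Pi_{\rm o}$, where $\Pi_{\rm d}$ is its block diagonal part. Pairwise independence gives

$$\tfrac12\operatorname{tr}\Pi-E\operatorname{tr}[(R\Pi R)^k]\ \ge\ \tfrac12\operatorname{tr}\Pi-E\|R\Pi R\|_F^2=\tfrac14\|\Pi_{\rm o}\|_F^2 .$$

The eigenvalues $a$ of $\Pi_{\rm d}$ lie in $[0,1]$ and satisfy $\sum a(1-a)=\|\Pi_{\rm o}\|_F^2$. Round each to the nearer of 0 and 1. This yields a block diagonal projection $\tilde\Pi$, and $r=\|\Pi-\tilde\Pi\|_F$ satisfies $r^2\le2\|\Pi_{\rm o}\|_F^2$.

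On $0\preceq X\preceq I$, the gradient of $K_k$ has operator norm at most $\Lambda$. Consequently

$$2J_k(\Pi)\ge\frac{r^2}8+\lambda K_k^*-\lambda\Lambda\sqrt p\,r\ge\lambda K_k^*-2\lambda^2\Lambda^2p\ge\lambda(K_k^*-\epsilon n).$$

*Q.E.D.*

### 4.3 The Case of $\kappa$ Near 2

Use the choices in Lemma 3(a). Put $\eta=\epsilon\lambda/24$, and suppose $0<\tau\le\eta^2$. The idea is that the cubic term of $h$, together with the constraint $T\preceq\tau I$, creates two wells for each eigenvalue. A rescaled version of $T$ must then be close to a projection.

Define $X$, $\beta$, and $\omega$ by

$$T=\frac\tau2(3X-I),\qquad \beta=\frac{3\tau}{2+\tau},\qquad \omega=\frac{2\eta\tau^3}{\beta^2}\le2\eta\tau .$$

Every feasible $X$ satisfies $X\preceq I$ and $\beta X\succ-I$. Every projection is a feasible value of $X$. For any projection $U$,

$$\log\det(I-dUZ)=\operatorname{rank}(U)\log\frac{2+\tau}4+\log\det(I-\beta UXU). \tag{4.5}$$

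Apply Lemma 2 with weight $1-\omega$ on the matrix $dI$, weights $\omega\pi_j$ on the matrices $dU_j$, and

$$S=2d\left\{\Big(2+\frac{\tau^2}2\Big)I+\frac{2\omega}{2+\tau}\Big[\sum_j\pi_jU_j-I+\frac\beta2(H-I)\Big]\right\}\succ0 .$$

Put $f(a)=\log(1-a)+a$. Note that $\beta X$ and $2T/(2+\tau)$ differ by a constant matrix. Substituting (4.5) into (4.1) therefore gives, up to an explicit constant,

$$\Phi=\operatorname{tr}\Big[h(T)+\Big(2+\frac{\tau^2}2\Big)T\Big]+\omega\Big[\sum_j\pi_j\operatorname{tr}f(\beta U_jXU_j)-\operatorname{tr}f(\beta X)\Big]+\eta\tau^3\operatorname{tr}[(H-I)X]. \tag{4.6}$$

We expand the first two terms. With $t=\tau(3x-1)/2$,

$$h(t)+\Big(2+\frac{\tau^2}2\Big)t=\frac94\tau^3x^2(1-x)-\frac{\tau^3}6+\rho(t),\qquad \rho(t)=-2\sum_{j\ge2}\frac{t^{2j+1}}{2j+1}.$$

Here $\rho(t)\ge0$ for $t\le0$, and $|\rho(t)|\le\tau^5$ for $|t|\le\tau$. Also $|f(a)+a^2/2|\le|a|^3$ on $[-1,\frac12]$, and $\operatorname{tr}|UXU|^3\le\operatorname{tr}|X|^3$ for every projection $U$.

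Put $\Psi=\operatorname{tr}[X^2(I-X)]\ge0$. Since $|x|^3\le1+x^2(1-x)$ for $x\le1$, we have $\operatorname{tr}|X|^3\le p+\Psi$. Hence there is an explicit constant $\Phi_0$ such that

$$\frac{\Phi-\Phi_0}{\tau^3}=\frac94\Psi+\eta\,q(X)+\frac{\operatorname{tr}\rho(T)}{\tau^3}+e, \tag{4.7}$$

where

$$q(X)=\operatorname{tr}(X^2-X)+J_2(X),\qquad |e|\le4\eta\beta(p+\Psi)\le\tau(p+\Psi).$$

If $X$ is a projection minimizing $J_2$, then $\Psi=0$ and (4.7) is at most $\eta J_2^*+2\eta^2p$.

For a lower bound, take any feasible $X$. Let $\Pi$ be its spectral projection for the eigenvalues above $\frac12$. Checking each eigenvalue shows $\|X-\Pi\|_F^2\le2\Psi$.

The function $q$ is convex, because $\|U_jXU_j\|_F\le\|X\|_F$. Its gradient at $\Pi$ is $2\Pi-I+H-2\sum_j\pi_jU_j\Pi U_j$, which has operator norm at most 4. Thus $q(X)\ge J_2^*-4\sqrt{2p\Psi}$. It follows that (4.7) is at least

$$2\Psi-4\eta\sqrt{2p\Psi}+\eta J_2^*-2\eta^2p\ \ge\ \eta J_2^*-6\eta^2p .$$

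Since $(2/\lambda)\,6\eta p=\epsilon n$, these two bounds and Lemmas 3(a) and 4 give

$$\left|\frac{2(\min\Phi-\Phi_0)}{\lambda\eta\tau^3}-\Big(\frac m2-\frac{wn}8-\frac38\mu\Big)\right|\le3\epsilon n. \tag{4.8}$$

An estimate of $L^*$ to within $cNpg$ determines $\min\Phi$ to within $2cpg+1$, and $g\le\tau^3$. Take $c=\epsilon\lambda\eta/16$. For large $n$, this error adds at most $\epsilon n$ to (4.8). We then obtain $\mu$ to within $\frac{32}3\epsilon n<\epsilon_0n$. This proves Theorem 3 for $2<\kappa\le\kappa_0$, where $\kappa_0=2/(1-\eta^2)$.

### 4.4 The Case of Large $\kappa$

Now use the choices in Lemma 3(b), with the corresponding $\lambda$. Then $H\succ0$. Put $\ell=\log\kappa$, assume $\ell\ge1$, and let

$$\psi(a)=-\frac{\log(1-da)}\ell .$$

This function is increasing and convex on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. Since $1-da^k\le k(1-da)$,

$$\psi(a)\le\psi(a^k)+\frac{\log k}\ell\le a^k+\frac{\log k}\ell . \tag{4.9}$$

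Apply Lemma 2 with weights $\pi_j$ on the matrices $dU_j$, and with $S=\lceil\ell\rceil H$. Then

$$\Phi(Z)=-\log\det Z+\ell J_\psi(Z)+(\lceil\ell\rceil-\ell)\operatorname{tr}(HZ).$$

The first term is nonnegative, and the last lies in $[0,p]$. The function $J_\psi$ is concave on $0\preceq Z\preceq I$. Its minimum there is attained at an extreme point, that is, at a projection. By (4.9) and Lemmas 3(b) and 4,

$$\min\Phi\ge\ell J_k^*-p\log k\ge-\frac{\lambda\ell}2(\mu+2\epsilon n)-p\log k .$$

For the reverse inequality, take the projection $\Pi$ supplied by Lemma 3(b), and set $Z=\Pi+(I-\Pi)/\ell$. Then $-\log\det Z\le p\log\ell$. Because $\psi$ is increasing and $Z\succeq\Pi$, we also have $J_\psi(Z)\le J_\psi(\Pi)+p/\ell$. Hence

$$\min\Phi\le-\frac{\lambda\ell}2\mu+p(\log\ell+2).$$

Both $k$ and $\lambda$ are absolute constants. So there is an absolute $\kappa_1>\kappa_0$ such that, for $\kappa\ge\kappa_1$,

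$$\left|\frac{2\min\Phi}{\lambda\ell}+\mu\right|\le3\epsilon n .$$

Here $g\le\ell/2$. With $c=\epsilon\lambda/8$ and $n$ large, an estimate of $L^*$ to within $cNpg$ therefore gives $\mu$ to within $4\epsilon n<\epsilon_0n$.

Finally, for $\kappa_0<\kappa<\kappa_1$, use the instances built for $\kappa_0$, which are also $\kappa$-comparable. Since $g$ is increasing, it suffices to multiply the constant of Subsection 4.3 by $g(\kappa_0)/g(\kappa_1)$. The smallest of the three constants proves Theorem 3. *Q.E.D.*

## 5. CONCLUDING REMARKS

For the signal-plus-noise model, identifying the MLE with a root of the score equation is justified for all data when the noise is 2-comparable. No larger factor suffices, even for $p=1$. Beyond that factor, unless P = NP, no polynomial-time algorithm is guaranteed to produce the MLE of an unstructured covariance, or to improve the loss in Theorem 2 by more than a constant factor. The same holds for randomized methods, including first- and second-order SA, unless NP $\subseteq$ BPP.

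The data in the lower bounds are constructed and are not typical samples from the model. The results therefore do not conflict with the good behavior of local methods in simulations. Indeed, Corollary 1-1 rules out multiple roots in the region where the signal dominates the noise. Theorem 3 is proved only for unstructured $\Sigma$, and its best constant remains open.
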